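# The Cost of Imagination: Optimal Rollout Complexity of Spectral Entropy Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Imaginative Generative AI (IGA) targets the law that minimizes the KL divergence to a pretrained model minus $\lambda$ times the $\varepsilon$-smoothed von Neumann entropy of a $d$-dimensional representation. We determine the worst-case cost of sampling this target, counted in **rollouts**: exact runs of the reverse diffusion from states chosen by the algorithm. Fix $\lambda$ and $\varepsilon$, put $\beta=\lambda(1-\varepsilon)$, and let $d\to\infty$ with per-sample error tending to zero subpolynomially. If the diffusion runs in the sample space, then $d^\gamma$ samples, $\gamma\ge1$, cost $d^{\gamma+\beta+o(1)}$ rollouts, as they do with rejection sampling. If it runs in the representation space, they cost

$$d^{\,\gamma+(\beta-\gamma)_+^2/(4\beta)+o(1)}.$$

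This is roughly the fourth root of the first cost when $\beta\gg\gamma$, and it is $d^{o(1)}$ per sample when $\gamma\ge\beta$. We prove matching upper and lower bounds in both settings. In both, one sample has the same exponent as $d$ samples. The upper bounds assume nothing about the pretrained law. The speedup comes from **Branching Guidance**, a batch sampler for quadratic tilts whose cost per sample decreases with the batch size at the optimal rate.

## 1 Introduction

> *"In the fields of observation, chance favors only the prepared mind."* — Louis Pasteur

A generator becomes more diverse by producing more often what it now produces rarely. Farnia, Goli and Gohari [1] turn this idea into a sampling problem. Given a pretrained law $P$ and a representation $\phi$ with $d$ coordinates, their **Imaginative Generative AI (IGA)** framework targets

$$Q^\star=\arg\min_Q F(Q),\qquad F(Q)=\mathrm{KL}(Q\|P)-\lambda H_\varepsilon(Q),\tag{1}$$

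where $H_\varepsilon$ is a smoothed logarithm of the Vendi score [2]. Small $\lambda$ repairs lost diversity. Large $\lambda$ can carry the target past the *entropy wall*, the entropy of the data. They show that $Q^\star$ is an exponential tilt of $P$ and approximate it by plug-in guidance, which, as they note, has no general error bound.

A correct sampler faces two obstacles. The tilt depends on the unknown covariance of $Q^\star$. It can also raise an event of probability $d^{-\beta}$ to constant probability, where $\beta=\lambda(1-\varepsilon)$. Rejection sampling with pilot batches overcomes both, at a high price. Guidance aims to do better by acting on intermediate states of the diffusion. We therefore ask:

> *How much can steering a diffusion model reduce the cost of sampling the IGA target correctly?*

We count cost in **rollouts**. A rollout starts the exact reverse diffusion from any chosen noisy state and returns its endpoint. For fixed $\lambda,\varepsilon$, small per-sample error and $d^\gamma$ samples with $\gamma\ge1$, the answer depends on the space in which the diffusion runs.

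**(Regime I) Guiding Through the Representation: No Speedup.** Suppose the diffusion runs on $x$ and diversity is measured through a nonlinear map $\phi(x)$. The worst-case cost is $d^{\gamma+\beta+o(1)}$, even for one explicit 4-Lipschitz map. Ordinary samples already achieve this cost.

**(Regime II) Guiding Inside the Representation: Amortized Speedup.** Suppose the diffusion runs on $\phi(x)$. The cost per sample falls from $d^{\beta+o(1)}$ to $d^{(\beta-\gamma)_+^2/(4\beta)+o(1)}$. This holds for every $P$, however multimodal, and it is optimal in the worst case.

For any batch size from $1$ to $d$, the exponents of the total cost are:

| $\beta$ | 1 | 2 | 4 | 8 | any $\beta\ge1$ |
|---|---|---|---|---|---|
| Regime I | 2 | 3 | 5 | 9 | $1+\beta$ |
| Regime II | 1 | 9/8 | 25/16 | 81/32 | $(1+\beta)^2/(4\beta)$ |

Our contributions, all in the exact rollout model, are the following.

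- We determine the exponent of IGA sampling in both regimes, for every fixed multiplier and every polynomial batch size.
- We introduce *Branching Guidance*. It draws $n$ approximate samples from any quadratic tilt of strength $L$ with $n\,e^{(L-\log n)_+^2/(4L)}$ rollouts, up to factors polynomial in $L$, $\log n$ and the inverse error. This rate is optimal in high dimension.
- We prove that self-consistency has a price. As the error vanishes, a single IGA sample has the same exponent as a pilot batch of size $d$.

## 2 Preliminaries

### 2.1 Spectral Entropy and the IGA Target

Let $\mathcal X$ be a Polish space, let $d\ge2$, and let $\phi:\mathcal X\to\mathbb R^d$ be continuous with $\|\phi(x)\|=1$. For $\lambda>0$ and $\varepsilon\in(0,1)$, put $\beta=\lambda(1-\varepsilon)$ and

$$\Sigma_Q=\mathbb E_Q[\phi\phi^\top],\qquad S_Q=(1-\varepsilon)\Sigma_Q+\frac\varepsilon dI,\qquad H_\varepsilon(Q)=-\operatorname{Tr}(S_Q\log S_Q).$$

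The *quadratic tilt* by a symmetric matrix $A$ is $Q_A(dx)\propto e^{\phi(x)^\top A\phi(x)}P(dx)$. By [1, Theorem 1], problem (1) has a unique solution, and

$$Q^\star=Q_{A^\star},\qquad A^\star=-\beta\log S_{Q^\star},\qquad 0\preceq A^\star\preceq\beta\log(d/\varepsilon)\,I.\tag{2}$$

We use that the matrix logarithm is operator monotone. The relative entropy $D(S\|S')=\operatorname{Tr}S(\log S-\log S')$ of density matrices is nonnegative and jointly convex, and $D(\Sigma_Q\|\Sigma_{Q'})\le\mathrm{KL}(Q\|Q')$; see [3]. Consequently,

$$0\le\lambda D(S_Q\|S_{Q'})\le\beta\,\mathrm{KL}(Q\|Q').\tag{3}$$

### 2.2 Rollouts and Sampling Accuracy

Suppose a unit vector $z$ is noised to $z_t=az+b\xi$ with $\xi$ standard Gaussian. The likelihood of $z$ is proportional to $e^{\langle y,z\rangle}$, where $y=az_t/b^2$. An exact reverse diffusion started at $z_t$ therefore returns a linear tilt of the clean law.

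**Definition 1 (Rollouts).** A *feature rollout* at $y\in\mathbb R^d$ is a fresh draw from $P_y(dx)\propto e^{\langle y,\phi(x)\rangle}P(dx)$. When $\mathcal X$ is a Euclidean unit sphere, an *ambient rollout* at $y$ is a fresh draw from the law proportional to $e^{\langle y,x\rangle}P(dx)$.

At $y=0$, both are ordinary samples. Feature rollouts model a generator that diffuses a normalized embedding and then decodes it. An algorithm knows $\mathcal X,\phi,\lambda,\varepsilon$ and sees $P$ only through adaptively chosen rollouts. Its *cost* is the maximum number of rollouts it makes.

**Definition 2 (Accuracy).** Outputs $Y_1,\dots,Y_n$ are *$\delta$-accurate* for $Q$ if they can be coupled with i.i.d. $X_i\sim Q$ so that $\frac1n\sum_i\Pr(Y_i\ne X_i)\le\delta$. They are *weakly $\delta$-accurate* if this holds with the event $\|\phi(Y_i)-\phi(X_i)\|>1/4$ in place of $Y_i\neq X_i$.

## 3 The Rollout Complexity of Imaginative Generation

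For each $(\mathcal X,\phi)$, take the least cost of a feature-rollout algorithm whose $n$ outputs are $\delta$-accurate for $Q^\star$ for every $P$. Let $\mathsf C_{\rm feat}(d,n,\delta)$ be the supremum of this cost over $(\mathcal X,\phi)$. Define $\mathsf C_{\rm amb}(d,n,\delta)$ in the same way for ambient rollouts, with $\mathcal X$ a unit sphere of any dimension.

**Theorem 1 (The cost of imagination).** *Fix $\lambda>0$, $\varepsilon\in(0,1)$ and $\gamma\ge0$. Put $n=\lceil d^\gamma\rceil$ and $\bar\gamma=\max\{\gamma,1\}$. Let $d\to\infty$ with $\delta\to0$ and $\delta=d^{-o(1)}$. Then*

$$\mathsf C_{\rm amb}(d,n,\delta)=d^{\,\bar\gamma+\beta+o(1)},\qquad \mathsf C_{\rm feat}(d,n,\delta)=d^{\,\bar\gamma+\frac{(\beta-\bar\gamma)_+^2}{4\beta}+o(1)}.$$

*Both formulas hold up to powers of $\log d$ when $\delta=(\log d)^{-3}$. They also hold up to such powers when $\gamma\ge1$ and $\delta$ is a sufficiently small constant.*

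*Proof.* See Appendix C.4. ∎

Section 4 gives the algorithms and Section 5 gives the lower bounds. The algorithms make no reference to the data distribution, so they apply on both sides of the entropy wall.

## 4 Branching Guidance for Diffusion Models

We first treat a known quadratic tilt. For $L,n\ge1$, define

$$\mathsf T_L(n)=n\exp\Big(\frac{(L-\log n)_+^2}{4L}\Big).$$

For $n\le e^L$ this equals $\exp\big((L+\log n)^2/(4L)\big)$. Thus $\mathsf T_L(n)$ is nondecreasing in $n$, while $\mathsf T_L(n)/n$ is nonincreasing.

**Theorem 2 (Optimal batch sampling of quadratic tilts).** *Let $L\ge1$ and let $n$ be a positive integer.*

*(i) **Upper bound.** Let $0\preceq A\preceq LI$ and $\eta,\zeta\in(0,1/2)$. There is an algorithm using*
$$\mathsf T_L(n)\cdot\operatorname{poly}\big(L,\log(2n),1/\eta,\log(1/\zeta)\big)$$
*feature rollouts with the following guarantee for every $P$. Its output law is within total variation $\zeta$ of a mixture of product laws $\widetilde Q^{\otimes n}$, each satisfying $e^{-\eta}Q_A\le\widetilde Q\le e^\eta Q_A$.*

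*(ii) **Lower bound.** There are absolute constants $c,C>0$ with the following property. Let $d\ge C(L+\log n)^2$ and let $\phi$ be the identity on the unit sphere. For some $0\preceq A\preceq LI$, every algorithm whose $n$ outputs are weakly $1/10$-accurate for $Q_A$ for every $P$ has cost at least $c\,\mathsf T_L(n)$.*

*Proof.* See Appendices B.3 and C.3. ∎

Rejection sampling costs order $ne^L$ for this task. The bound in (i) depends on neither the dimension nor the rank of $A$.

### 4.1 A Gibbs Sampler with a Hub

Add to $\mathcal X$ an artificial state $*$, the *hub*, with weight $\omega>0$. Put

$$B=(2A)^{1/2},\qquad \mu(x)=B\phi(x),\qquad\mu(*)=0,$$
$$M(y)=\mathbb E_Pe^{\langle y,\phi\rangle},\qquad Z=\mathbb E_Pe^{\phi^\top A\phi}\in[1,e^L],\qquad \pi=\frac{ZQ_A+\omega\delta_*}{Z+\omega}.$$

Note that $\|\mu(x)\|^2\le2L$. From a state $x$, the Markov kernel $K$ takes the following step.

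1. Draw $g\sim\mathcal N(\mu(x),I)$.
2. Move to $*$ with probability $\omega/(\omega+M(Bg))$. Otherwise, move to a rollout at $Bg$.

This kernel is reversible for $\pi$. The hub helps because the Gaussians centered at $0$ and $\mu(x)$ meet halfway, and halving a distance divides a Gaussian exponent by four. Sets of small mass reach the hub even faster. To quantify this, define for $k\ge1$

$$\psi(k)=\tfrac12\Pr\Big(\mathcal N(0,1)\ge\frac{(L-\log k)_+}{\sqrt{2L}}\Big),\qquad t(k)=2\Big\lceil1+\frac{2L+1}{\psi(k)}\Big\rceil .$$

The standard lower bound on Gaussian tails gives

$$1/\psi(k)=O\big(\sqrt L\,\mathsf T_L(k)/k\big),\qquad k\,t(k)=O\big(L^{3/2}\,\mathsf T_L(k)\big).\tag{4}$$

**Lemma 1 (Escape from small sets).** *Suppose $\omega\ge Z$. If $f\in L^2(\pi)$ satisfies $f(*)=0$ and $\pi(f\ne0)\le1/(2k)$, then $\langle f,(I-K)f\rangle_\pi\ge\psi(k)\|f\|_\pi^2$.*

**Lemma 2 (Transition densities).** *Suppose $\omega\ge Z$, and let $K_t(x,z)$ be the $t$-step density with respect to $\pi$. For all states $x,z$:*

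*(i) $K_t(x,z)\le5k$ whenever $t\ge t(k)$;*

*(ii) $|K_{t+2}(x,z)-1|\le2e^{2L-t\psi(1)}$ for all $t\ge0$.*

**Lemma 3 (Implementing a step).** *For every $\omega>0$ and $\tau\in(0,1/2)$, a step of $K$ can be simulated within total variation $\tau$ using $\operatorname{poly}(L,\log(1/\tau))$ feature rollouts.*

*Proofs.* See Appendices B.1 and B.2. ∎

### 4.2 Growing a Population

By Lemma 2(i), a chain run for $t(k)$ steps has spread over a set of mass at least $1/(5k)$, even if it is far from mixed. About $k$ such chains, started from representative points, can therefore represent all of $\pi$. **Branching Guidance** obtains these starting points by doubling:

1. Let $\rho_0$ be the law of a chain started at the hub and run until it mixes.
2. For $j=1,\dots,J$, where $2^J\approx n$, draw and store $m_02^j$ independent points from $\rho_{j-1}$. Let $\rho_j$ be the law obtained by choosing one of these points uniformly and running $t(2^j)$ steps.
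3. Draw from $\rho_J$ and discard visits to the hub.

Larger generations use shorter chains. By (4), each generation costs about $\mathsf T_L(2^j)$. Appendix B.3 specifies the parameters and calibrates $\omega$.

### 4.3 Solving the Self-Consistency Equation

Start from $A_0=0$. In round $j$, draw a pilot batch approximately from $Q_{A_j}$, form its smoothed empirical covariance $\widehat S_j$, and set

$$A_{j+1}=\frac\beta{1+\beta}A_j+\frac1{1+\beta}\big(-\beta\log\widehat S_j\big).\tag{5}$$

The eigenvalues of $S_Q$ can be as small as $\varepsilon/d$. The multiplicative guarantee of Theorem 2 is what keeps $\log\widehat S_j$ accurate at this scale.

**Proposition 1 (IGA samplers).** *Let $\delta\in(0,1)$, $L=\max\{1,\beta\log(d/\varepsilon)\}$ and $\bar n=\max\{n,d\}$. Up to a factor $\operatorname{poly}(1+\beta,1/\varepsilon,1/\delta,\log\bar n)$, either $\mathsf T_L(\bar n)$ feature rollouts or $\bar ne^L$ ordinary samples suffice for the following guarantee, for every $P$. The output law is within total variation $\delta/4$ of a mixture of laws $\widetilde Q^{\otimes n}$ with $\mathrm{TV}(\widetilde Q,Q^\star)\le3\delta/4$. In particular, the outputs are $\delta$-accurate.*

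*Proof.* See Appendix B.4. ∎

## 5 Hidden Modes: The Limits of Guidance

Our hard instances contain rare atoms at random locations, which the IGA tilt raises to constant total mass. They also contain a diffuse background. A strong linear tilt amplifies this background, which limits how often any query can reveal an atom.

To produce a large batch, an algorithm must find many atoms. The obstruction for one sample is different. We add known points whose target mass drops when an unseen atom is slightly correlated with them. To weight a known point correctly, the algorithm must search for that particular atom.

**Proposition 2 (Lower bounds).** *Fix $\lambda,\varepsilon,\gamma$ and let $n=\lceil d^\gamma\rceil$. For either rollout type, let $\kappa$ be its exponent in Theorem 1. There is $c>0$ such that, for large $d$, every algorithm that is weakly $\delta$-accurate for $Q^\star$ for every $P$ has cost at least*

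*(i) $c\,d^\kappa$, if $\gamma\ge1$ and $\delta\le c$;*

*(ii) $c\,s^2d^{\kappa(1-s)^2}$, if $\gamma<1$, $1/\log d\le s\le1/2$ and $\delta\le cs^2$.*

*For feature rollouts, $\phi$ is the identity on the unit sphere. For ambient rollouts, $\mathcal X$ is the unit sphere of $\mathbb R^{d-1}\times\mathbb R^{d-1}$ and $\phi$ is the 4-Lipschitz map*

$$\phi(x',x'')=\big(\|x'\|^2-\|x''\|^2,\ 2\|x'\|\,x''\big).\tag{6}$$

*Proof.* See Appendices C.3 and C.4. ∎

**Remark 1 (Denoiser queries).** By Hoeffding's inequality in Hilbert space [21], an average of $O(\eta^{-2}\log(1/\zeta))$ rollouts estimates the posterior mean within $\eta$ with probability $1-\zeta$. The exponents are therefore unchanged if the algorithm may also query a denoiser whose answers carry arbitrary errors of norm up to $\eta=d^{-o(1)}$. The lower bounds do not cover exact denoiser values.

## 6 Conclusion and Discussion

The worst-case cost of IGA sampling depends on where the noise is added. Rollouts in the sample space can be no more useful than ordinary samples. Rollouts in the representation space lower the exponent, and the cost per sample decreases as the batch grows. This gives a computational reason to run the diffusion in the space where diversity is measured.

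The upper bounds require exact rollouts, including from states that are atypical for the forward process. A trained network need not provide these. A total variation error $\tau$ in each of $T$ rollouts adds at most $T\tau$ to our guarantees, and we prove nothing under weaker accuracy assumptions. We have not optimized the logarithmic factors or tested the algorithm numerically.

## Appendix A. Related Work

**Spectral diversity.** The entropy in (1) comes from [2, 3], and the diversity deficit that motivates raising it is documented in [4]. The target and its characterization (2) are due to [1]. That work bounds the sampling error in terms of the guidance error, which it leaves uncontrolled.

**Provable steering.** The closest work is that of Moitra, Risteski and Rohatgi [5]. They sample linear tilts from exact scores, and they use the Hubbard–Stratonovich transform to sample positive semidefinite quadratic tilts of constant rank. They also prove hardness for general quadratic tilts. Their later work [6] treats low-dimensional convex rewards, and [7] treats quadratic tilts under conditions on the signal-to-noise ratio. The IGA tilt generally has full rank. For arbitrary $P$ and such tilts, we know of no published dimension-free bound that improves the exponent of rejection sampling. Linear tilts of a diffusion on normalized embeddings are used in [8].

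**Query complexity.** The work [9] studies Lipschitz tilts of a Gaussian under pointwise access to the reward. Xun and Price [10] bound the number of score evaluations needed for one untilted sample. We count whole rollouts, and our bounds concern a batch drawn from an unknown self-consistent tilt.

**Techniques.** Our Gaussian auxiliary variable is the Hubbard–Stratonovich field used in [5, 11]. Alternating the two conditional laws follows the proximal sampler [12], and artificial atoms appear in [13]. Passing from Lemma 1 to Lemma 2 is a spectral-profile argument [14]. The benefit of starting a slow chain from stationary samples is established in [15]; here those samples must themselves be generated. Lemma 3 combines normalizer estimation along a path of linear tilts (compare [5]) with Poisson coins [16] and the two-coin method [17]. Iteration (5) is mirror descent under relative smoothness [18, 19].

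## Appendix B. Proofs for Section 4

### B.1 The Hub Chain

Norms and inner products of functions are taken in $L^2(\pi)$. Let $p_x$ be the density of $\mathcal N(\mu(x),I)$. Draw $X\sim\pi$ and then $G\sim p_X$. For $x\in\mathcal X$,

$$p_x(g)/p_*(g)=\exp\big(\langle Bg,\phi(x)\rangle-\phi(x)^\top A\phi(x)\big).$$

The posterior of $X$ given $G=g$ is therefore proportional to $\omega\delta_*+e^{\langle Bg,\phi(x)\rangle}P(dx)$. The kernel $K$ draws $X'$ from this posterior. Hence $K$ is reversible, $0\preceq K\preceq I$, and

$$\mathcal E(f):=\langle f,(I-K)f\rangle=\mathbb E\big(f(X)-\mathbb E[f(X)\mid G]\big)^2=\tfrac12\mathbb E\big(f(X)-f(X')\big)^2.\tag{7}$$

**Proof of Lemma 1.** Let $u(g)=\mathbb E[f(X)\mid G=g]$ and $\Omega=\{f\ne0\}$. Since $\omega\ge Z$, we have $\pi(*)\ge1/2\ge k\pi(\Omega)$. Keep only the contributions of $\Omega$ and the hub to (7), and distribute the hub's contribution over $\Omega$:

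$$\mathcal E(f)\ge\int_\Omega\pi(dx)\int\Big[(f(x)-u(g))^2p_x(g)+k\,u(g)^2p_*(g)\Big]dg.$$

Wherever $p_x\le kp_*$, the bracket is at least $\frac12f(x)^2p_x(g)$.

Put $r=\|\mu(x)\|\le\sqrt{2L}$. Under $p_x$, the variable $\log(p_x/p_*)$ has law $\mathcal N(r^2/2,r^2)$. For $r>0$, the event $\{p_x\le kp_*\}$ thus has probability

$$\Pr\Big(\mathcal N(0,1)\le\frac{\log k}r-\frac r2\Big)\ge\Pr\Big(\mathcal N(0,1)\le\frac{\log k-L}{\sqrt{2L}}\Big)\ge2\psi(k).$$

For $r=0$ it has probability one. Integrating over $x$ proves the lemma. ∎

**Proof of Lemma 2.** The density $q$ of $G$ is at least $p_*/2$. Hence

$$K_1(x,z)=\int\frac{p_xp_z}q\le2e^{\langle\mu(x),\mu(z)\rangle}\le2e^{2L},$$

and in particular $\|K_1(x,\cdot)\|^2\le2e^{2L}$.

(i) Let $h\in L^2(\pi)$ be a probability density and put $f=(h-2k)_+$. Since $h(*)\le2$, we have $f(*)=0$. Markov's inequality gives $\pi(f\neq0)\le1/(2k)$. Also $f^2\ge h^2-4kh$. The last expression in (7) and Lemma 1 yield

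$$\mathcal E(h)\ge\mathcal E(f)\ge\psi(k)\big(\|h\|^2-4k\big).$$

Since $\|Kh\|^2\le\langle h,Kh\rangle=\|h\|^2-\mathcal E(h)$, it follows that

$$\|Kh\|^2-4k\le(1-\psi(k))\big(\|h\|^2-4k\big).$$

Iterating from $h=K_1(x,\cdot)$ gives $\|K_t(x,\cdot)\|^2\le4k+1\le5k$ for $t\ge t(k)/2$. Now apply Cauchy–Schwarz to $K_{t+t'}(x,z)=\langle K_t(x,\cdot),K_{t'}(z,\cdot)\rangle$.

(ii) Apply Lemma 1 with $k=1$ to $f-f(*)$. This gives $\mathcal E(f)\ge\psi(1)\operatorname{Var}_\pi f$ for every $f$. So $K$ has norm at most $1-\psi(1)$ on functions of mean zero. The claim follows from

$$K_{t+2}(x,z)-1=\big\langle K_1(x,\cdot)-1,\ K^t\big(K_1(z,\cdot)-1\big)\big\rangle.\qquad∎$$

### B.2 Proof of Lemma 3

Draw $g$ and put $y=Bg$. We need a coin with probability $\omega/(\omega+M(y))$. It suffices to achieve total error $O(\tau)$ and then rescale $\tau$.

*A bounded estimator of $\log M(y)$.* For every $x'$, we have $\mathbb E_ge^{\pm2\langle g,\mu(x')\rangle}\le e^{8L}$. With probability at least $1-\tau$, therefore,

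$$M(2y)+M(-2y)\le\Lambda:=2e^{8L}/\tau.$$

Fix such a $y$. Convexity gives $M(ry)\le\Lambda$ for $|r|\le2$. Since $M(ry)M(-ry)\ge1$, we also have $M(ry)\ge1/\Lambda$.

Draw $r$ uniformly from $[0,1]$, take a rollout $X\sim P_{ry}$, and put $W=\langle y,\phi(X)\rangle$. Then

$$\mathbb EW=\int_0^1\frac d{dr}\log M(ry)\,dr=\log M(y),\qquad\mathbb Ee^{\pm W}=\int_0^1\frac{M((r\pm1)y)}{M(ry)}\,dr\le\Lambda^2.$$

Clip $W$ to $[-R,R]$, where $R=\log(2\Lambda^2/\tau)=O(L+\log(1/\tau))$. The mean $\ell$ of the clipped variable satisfies $|\ell-\log M(y)|\le\mathbb Ee^{|W|-R}\le\tau$.

*Centering.* Let $V$ be an average of $\lceil2R^2\log(4R/\tau)\rceil$ independent clipped copies. Hoeffding's inequality gives $\Pr(|V-\ell|>1)\le\tau/(2R)$. Draw one such average $\ell_0$ and fix it. Except with probability $\tau$, we have $|\ell_0-\ell|\le1$.

For a fresh $V$, let $V'$ be $V-\ell_0$ clipped to $[-2,2]$. This clipping acts only when $|V-\ell|>1$, and it changes the value by at most $2R$. So $\ell'=\ell_0+\mathbb EV'$ is within $2\tau$ of $\log M(y)$.

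*The coin.* Draw a Poisson number of coins with mean 4. Give each coin heads probability $(2+V')/4$, using a fresh $V'$, and declare success if all show heads. This trial succeeds with probability $e^{\mathbb EV'-2}\ge e^{-4}$.

Now repeat the following round. With probability $\omega/(\omega+e^{\ell_0+2})$, stop and choose the hub. Otherwise run a trial, and if it succeeds, stop and return a fresh rollout at $y$.

The hub is chosen with probability $\omega/(\omega+e^{\ell'})$, which is within $\tau$ of the desired value. Each round stops with probability at least $e^{-4}$. Capping the number of rounds and each Poisson variable at $O(\log(1/\tau))$ adds error $O(\tau)$ and gives the stated cost. ∎

### B.3 Proof of Theorem 2(i)

Assume first that steps of $K$ are exact. Put $\eta'=\eta/4$ and

$$t_0=2+\Big\lceil\frac{2L+\log(4/\eta')}{\psi(1)}\Big\rceil,\qquad\rho_0=K^{t_0}(*,\cdot).$$

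If $\omega\ge Z$, Lemma 2(ii) gives $|d\rho_0/d\pi-1|\le\eta'/2$.

*Step 1: calibrating the hub.* Start with $\omega=e^L\ge Z$. While $\omega\ge Z$, the probability $\rho_0(\mathcal X)$ is within $1/32$ of $\pi(\mathcal X)=Z/(Z+\omega)$. Use $O(\log(2L/\zeta))$ draws from $\rho_0$ to estimate $\pi(\mathcal X)$ within $1/20$.

If the estimate is at least $1/4$, stop. Otherwise $\omega>2Z$, so halve $\omega$ and repeat. Since $Z\ge1$, we may cap the number of rounds at $O(L)$. With probability at least $1-\zeta/4$, we finish with $1/5\le\pi(\mathcal X)\le1/2$. Fix such an $\omega$.

*Step 2: a martingale across generations.* Let $J=\max\{1,\lceil\log_2n\rceil\}$ and $m_j=m_02^j$. Given the earlier generations, the points $X_{j,1},\dots,X_{j,m_j}$ are i.i.d. from $\rho_{j-1}$, and

$$\rho_j=\frac1{m_j}\sum_iK^{t(2^j)}(X_{j,i},\cdot).$$

Put $r_j=\sum_{i=j+1}^Jt(2^i)$, and let $U_j$ be the density of $\rho_jK^{r_j}$ with respect to $\pi$. Then $|U_0-1|\le\eta'/2$ and $U_J=d\rho_J/d\pi$. For $j\ge1$ and each state $z$,

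$$U_j(z)=\frac1{m_j}\sum_iK_{r_{j-1}}(X_{j,i},z).$$

Given the past, the summands are i.i.d. with mean $U_{j-1}(z)$. Since $r_{j-1}\ge t(2^j)$, Lemma 2(i) places them in $[0,5\cdot2^j]$. When $U_{j-1}(z)\le2$, their variance is at most $10\cdot2^j$, and Bernstein's inequality gives

$$\Pr\Big(|U_j(z)-U_{j-1}(z)|>\frac{\eta'}{2J}\ \Big|\ \text{past}\Big)\le2e^{-m_0\eta'^2/(100J^2)}.$$

Before the first such deviation, $U_{j-1}(z)\le2$ holds. A union bound over the first deviating index therefore controls $\Pr(|U_J(z)-1|>\eta')$. Since $U_J\le10n$, the quantity $\Delta=\int(|U_J-1|-\eta')_+\,d\pi$ satisfies

$$\mathbb E\Delta\le20nJ\,e^{-m_0\eta'^2/(100J^2)}.\tag{8}$$

*Step 3: the output.* Clip $U_J$ to $[1-\eta',1+\eta']$. Restore its integral to one by interpolating toward the constant $1-\eta'$ or $1+\eta'$. Each operation changes it by at most $\Delta$ in $L^1(\pi)$. We obtain a law $\widetilde\rho$ with density in $[1-\eta',1+\eta']$ and $\mathrm{TV}(\widetilde\rho,\rho_J)\le\Delta$.

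We have $\widetilde\rho(\mathcal X)\ge1/6$. Since $(1+\eta')/(1-\eta')\le e^\eta$, the law $\widetilde Q=\widetilde\rho(\cdot\mid\mathcal X)$ lies between $e^{-\eta}Q_A$ and $e^\eta Q_A$.

Draw $n'=\lceil48(n+\log(4/\zeta))\rceil$ points from $\rho_J$ and output the first $n$ that lie in $\mathcal X$, padding arbitrarily if necessary. Under $\widetilde\rho$, a Chernoff bound shows that padding has probability at most $\zeta/4$. Replacing $\rho_J$ by $\widetilde\rho$ changes the output law by at most $n'\,\mathbb E\Delta$. By (8), this is at most $\zeta/4$ for some $m_0=O(J^2\eta^{-2}\log(2n/\zeta))$.

*Step 4: the cost.* After calibration, the number of chain steps is

$$m_1t_0+\sum_{j=1}^{J-1}m_{j+1}t(2^j)+n't(2^J).$$

We have $\mathsf T_L(2^j)\le\mathsf T_L(2n)\le2\mathsf T_L(n)$. By (4), the total number $N$ of steps, including calibration, is at most $\mathsf T_L(n)$ times a polynomial of the stated form. Simulate each step by Lemma 3 with $\tau=\zeta/(4N)$. The four error terms sum to at most $\zeta$. ∎

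### B.4 Proof of Proposition 1

Run (5) for $R$ rounds, with

$$R=\big\lceil(1+\beta)\log(4L/\delta^2)\big\rceil,\qquad\eta=\frac{\delta^2}{16(1+\beta)},\qquad\zeta=\frac\delta{4(2R+1)}.$$

Each update is a convex combination, so $0\preceq A_j\preceq LI$ always holds. Write $Q_j=Q_{A_j}$ and $S_j=S_{Q_j}$.

*Pilot accuracy.* Use Theorem 2(i) to draw $m=\lceil Cd\,\varepsilon^{-1}\eta^{-2}\log(2d/\zeta)\rceil$ points. Suppose they are i.i.d. from a law $\widetilde Q$ between $e^{-\eta}Q_j$ and $e^\eta Q_j$. Then $\widetilde S=S_{\widetilde Q}$ satisfies $e^{-\eta}S_j\preceq\widetilde S\preceq e^\eta S_j$. The matrices

$$\widetilde S^{-1/2}\big((1-\varepsilon)\phi\phi^\top+\varepsilon I/d\big)\widetilde S^{-1/2}$$

are positive semidefinite, have mean $I$, and have norm at most $d/\varepsilon$. By the matrix Chernoff inequality [20, Theorem 1.1], their average has spectrum in $[e^{-\eta},e^\eta]$ except with probability $2de^{-c\eta^2m\varepsilon/d}\le\zeta$. By operator monotonicity, each round therefore satisfies

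$$\|\log\widehat S_j-\log S_j\|_{\rm op}\le2\eta\tag{9}$$

with conditional probability at least $1-2\zeta$.

*Contraction.* Assume (9) in every round. By the definition of $D$,

$$\lambda H_\varepsilon(Q)=-\beta\,\mathbb E_Q[\phi^\top(\log S_j)\phi]-\lambda D(S_Q\|S_j)+\text{const}.$$

By (5),

$$\mathrm{KL}(Q\|P)+\beta\,\mathrm{KL}(Q\|Q_j)+\beta\,\mathbb E_Q[\phi^\top(\log\widehat S_j)\phi]=(1+\beta)\mathrm{KL}(Q\|Q_{j+1})+\text{const}.$$

Both constants are independent of $Q$. So there is $c_j$ such that every $Q$ with $F(Q)<\infty$ satisfies

$$\Big|F(Q)+\beta\,\mathrm{KL}(Q\|Q_j)-\lambda D(S_Q\|S_j)-(1+\beta)\mathrm{KL}(Q\|Q_{j+1})-c_j\Big|\le2\beta\eta.$$

Taking $Q=Q_{j+1}$ and using (3) gives $c_j\ge F(Q^\star)-2\beta\eta$. Taking $Q=Q^\star$ then gives

$$(1+\beta)\mathrm{KL}(Q^\star\|Q_{j+1})\le\beta\,\mathrm{KL}(Q^\star\|Q_j)+4\beta\eta.$$

By (2), $\mathrm{KL}(Q^\star\|P)\le L$. Hence $\mathrm{KL}(Q^\star\|Q_R)\le Le^{-R/(1+\beta)}+4\beta\eta\le\delta^2/2$, and Pinsker's inequality gives $\mathrm{TV}(Q^\star,Q_R)\le\delta/2$.

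*Output and cost.* Draw the $n$ outputs by applying Theorem 2(i) to $A_R$. Each resulting $\widetilde Q$ is within total variation $\eta$ of $Q_R$. The other errors total at most $(2R+1)\zeta=\delta/4$. The cost bound follows from $\mathsf T_L(a\bar n)\le a\mathsf T_L(\bar n)$ for $a\ge1$.

With ordinary samples, replace Theorem 2(i) by rejection sampling with acceptance probability $e^{\phi^\top A_j\phi-L}\ge e^{-L}$. It produces $k$ exact samples from $O(e^L(k+\log(1/\zeta)))$ draws, except with probability $\zeta$. ∎

## Appendix C. Proofs for Sections 3 and 5

### C.1 The Hard Instances

Write $\mathbb R^d=\operatorname{span}(\mathbf e)\oplus U\oplus V$ as an orthogonal sum, where $\mathbf e$ is the first coordinate vector. Let $N=\dim V$, and let $\sigma$ be uniform on the unit sphere of $V$. Put $w=e^{-L_0}$ with $L_0\ge1$. We use two families.

- **Batch family:** $U=\{0\}$, $m=n$, $s=0$, and $u_j=0$, $b_j=1$ for all $j\le m$.
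- **Pilot family:** $m=\lfloor d/3\rfloor$, $U$ has orthonormal basis $u_1,\dots,u_m$, $0<s\le1/2$, and the $b_j$ are independent fair bits.

Independently draw $v_j,v_j'\sim\sigma$. Define a background measure $\nu_0$, anchors $a_j$ and random vectors $r_j$ as follows.

| Rollout type | $\phi$ | $\nu_0$ | $a_j$ | $r_j$ |
|---|---|---|---|---|
| Feature | identity | $\mathrm{Unif}\{\pm\mathbf e\}+w\sigma$ | $u_j$ | $v_j$ |
| Ambient | (6) | $\frac12(\sigma\otimes\delta_0+\delta_0\otimes\sigma)$ | $(u_j,u_j)/\sqrt2$ | $(v_j',v_j)/\sqrt2$ |

Put $t=\sqrt{1-s^2}$. The $j$-th *hidden atom* is $x_j=sa_j+tr_j$. For both rollout types, its feature is $z_j=su_j+tv_j$. The base law $P$ is proportional to

$$\nu=\nu_0+\frac wm\sum_{j=1}^m\big(\alpha_j+b_j\delta_{x_j}\big).$$

Here $\alpha_j=0$ in the batch family. In the pilot family, $\alpha_j=\mathrm{Unif}\{\pm a_j\}$ and $\phi(\pm a_j)=\pm u_j$.

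### C.2 Hidden Atoms Are Hard to Find but Carry Target Mass

**Lemma 4.** *Let $v\sim\sigma$, $y\in V$, $\Phi(y)=\mathbb Ee^{\langle y,v\rangle}$ and $\vartheta\in[1/5,1]$. There is an event $\Omega$ with $\Pr(\Omega^c)\le e^{-\sqrt N/800}$ and*
$$\mathbb E\big[e^{\vartheta\langle y,v\rangle}\mathbf 1_\Omega\big]\le2\Phi(y)^{\vartheta^2}.$$

*Proof.* Put $u=\|y\|/\sqrt N$. The moments of the uniform law on the sphere give

$$\Phi(y)=\sum_{k\ge0}\frac{(u^2/2)^k}{k!}\prod_{i=0}^{k-1}\Big(1+\frac{2i}N\Big)^{-1}.$$

The product lies between $e^{-k(k-1)/N}$ and $1$. Jensen's inequality for a Poisson variable of mean $u^2/2$ yields

$$\frac{u^2}2-\frac{u^4}{4N}\le\log\Phi(y)\le\frac{u^2}2.\tag{10}$$

If $u\le N^{1/4}$, the claim follows from (10) with $\Omega$ the whole space.

If $u>N^{1/4}$, convexity of $\log\Phi$ and (10) at $N^{1/4}$ give $\log\Phi(y)\ge uN^{1/4}/4$. Take $\Omega=\{\langle y,v\rangle\le\vartheta uN^{1/4}/4\}$. On this event, $e^{\vartheta\langle y,v\rangle}\le\Phi(y)^{\vartheta^2}$. The upper bound in (10) gives $\Pr(\Omega^c)\le e^{-\vartheta^2\sqrt N/32}$. ∎

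Let $\Gamma=\mathsf T_{L_0}(m)$ for feature rollouts and $\Gamma=me^{L_0}$ for ambient rollouts. Define

$$\bar h=8\,\Gamma^{-(1-s)^2}+2e^{-\sqrt N/800}.$$

**Lemma 5.** *Condition on $b_j=1$. A run of an algorithm of cost $T$ can be coupled with a run on the instance with $x_j$ deleted, so that the second run is independent of $r_j$. Given the second run, the two differ with probability at most $T\bar h$.*

*Proof.* Condition on all instance variables except $r_j$. Let $h(y)$ be the probability that a rollout at $y$ selects the atom $x_j$. We can generate this rollout by drawing from the deleted instance and replacing the result by $x_j$ with probability $h(y)$. The two runs agree until the first replacement. The queries of the deleted run are independent of $r_j$, so it suffices to prove $\mathbb E_{r_j}h(y)\le\bar h$ for each fixed $y$.

Let $M_0=\int e^{\langle y,x\rangle}\nu_0(dx)$. The normalizer of the tilted $\nu$ is at least $M_0$. When $s>0$, it is also at least $\frac w{2m}e^{|\langle y,a_j\rangle|}$. Taking a geometric mean with weights $1-s$ and $s$ gives

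$$h(y)\le2\Big(\frac w{mM_0}\Big)^{1-s}e^{t\langle y,r_j\rangle}.$$

For $\theta\in[1/2,1]$, we have $h\le h^{\theta(1-s)}$, and so

$$h(y)\le2\Big(\frac w{mM_0}\Big)^{\theta(1-s)^2}e^{\theta(1-s)t\langle y,r_j\rangle}.\tag{11}$$

On the exceptional events of Lemma 4 we use $h\le1$. This accounts for the second term of $\bar h$.

*Feature rollouts.* Let $\Phi\ge1$ be the value of $\Phi$ at the $V$-component of $y$. Then $M_0\ge\max\{1,w\Phi\}\ge(w\Phi)^\theta$. Apply Lemma 4 to (11) with $\vartheta=\theta(1-s)t\ge1/5$. Since $\vartheta^2\le\theta^2(1-s)^2$, the net power of $\Phi$ is nonpositive. The remaining contribution is at most

$$4\exp\Big(-(1-s)^2\big[\theta(L_0+\log m)-\theta^2L_0\big]\Big).$$

At $\theta=\min\{1,(L_0+\log m)/(2L_0)\}$, the bracket equals $\log\mathsf T_{L_0}(m)$.

*Ambient rollouts.* Let $\Phi_1,\Phi_2$ be the values of $\Phi$ at the $V$-components of the two halves of $y$. Then $M_0=(\Phi_1+\Phi_2)/2\ge\sqrt{\Phi_1\Phi_2}$. Take $\theta=1$, and apply Lemma 4 to $v_j'$ and $v_j$ separately with $\vartheta=(1-s)t/\sqrt2\ge1/5$. Off the exceptional events, the exponential in (11) contributes at most $4M_0^{(1-s)^2}$. This leaves $8(w/m)^{(1-s)^2}$. ∎

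For the IGA instances we take $L_0=\beta\log d$, and we use the batch family only when $n\ge d$. For large $d$ we then have $m\ge d/4$, $N\ge d/2$ and $\Gamma\ge d^\kappa/4$. Hence

$$\bar h=O\big(d^{-\kappa(1-s)^2}\big).\tag{12}$$

Positive constants below may depend on $\lambda,\varepsilon,\gamma$, but not on $d$ or $s$. Write $S=S_{Q^\star}$ and $Z_\star=\int e^{-\beta\phi^\top(\log S)\phi}\,d\nu$.

**Lemma 6.** *For the IGA instances, $1\le Z_\star\le C$ and $dQ^\star/d\nu\le\varepsilon^{-\beta}/w$. There is $c_0\in(0,1)$ such that, for every $j$,*
$$\Pr\big(Q^\star(\{x_j\})\ge c_0/m\ \big|\ b_j=1\big)\ge1/2.$$

*Proof.* The measure $\nu$ has mass one on $\{\phi=\pm\mathbf e\}$. Its remainder has mass at most $3w$ and satisfies $\phi\perp\mathbf e$. The integrand defining $Z_\star$ lies in $[1,\varepsilon^{-\beta}/w]$. This gives $Z_\star\ge1$ and the density bound. It also shows that the remainder contributes at most $3\varepsilon^{-\beta}$ to $Z_\star$.

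If $Q^\star(\phi=\pm\mathbf e)<1/2$, it follows that $Z_\star\le6\varepsilon^{-\beta}$. Otherwise, $\mathbf e$ is an eigenvector of $S$ with eigenvalue at least $(1-\varepsilon)/2$, so $Z_\star\le(2/(1-\varepsilon))^\beta+3\varepsilon^{-\beta}$.

For $i\ne j$, we have $\mathbb E\langle z_i,z_j\rangle^2\le1/N$. The density bound gives

$$\mathbb E\big[z_j^\top Sz_j\mid b_j=1\big]\le\frac\varepsilon d+\varepsilon^{-\beta}\Big(\frac2N+\frac2m\Big)\le\frac{C'}d.$$

So $z_j^\top Sz_j\le2C'/d$ with conditional probability at least $1/2$. Jensen's inequality gives $z_j^\top(\log S)z_j\le\log(z_j^\top Sz_j)$. On this event, (2) yields

$$Q^\star(\{x_j\})\ge\frac w{mZ_\star}\Big(\frac d{2C'}\Big)^\beta\ge\frac{c_0}m.\qquad∎$$

Call $j$ *heavy* if $b_j=1$ and $Q^\star(\{x_j\})\ge c_0/m$.

### C.3 Large Batches: Proposition 2(i) and Theorem 2(ii)

Use the batch family. Say that $j$ is *matched* if some output has feature within $1/4$ of $z_j=v_j$. That feature then has inner product at least $1/2$ with $v_j$. By (10), an output independent of $v_j$ achieves this with probability at most $e^{-N/8}$. Lemma 5 therefore gives

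$$\Pr(j\text{ is matched})\le T\bar h+ne^{-N/8}.$$

Let $\mathcal D$ be the number of distinct hidden atoms among $n$ independent draws from the target. Under the coupling in Definition 2, each failed index leaves at most one of these atoms unmatched. Averaging over the instance gives

$$T\bar h+ne^{-N/8}\ge\frac{\mathbb E\mathcal D}n-\delta.\tag{13}$$

For Proposition 2(i), Lemma 6 gives $\mathbb E\mathcal D/n\ge(1-e^{-c_0})/2$. For small constant $\delta$ and large $d$, (12) and (13) imply $T\ge cd^\kappa$.

For Theorem 2(ii), use feature rollouts with $L_0=L$ and $A=L(I-\mathbf e\mathbf e^\top)$. Each hidden atom has $Q_A$-mass $1/(3n)$, so $\mathbb E\mathcal D/n\ge1-e^{-1/3}>1/4$. If $d\ge C(L+\log n)^2$ with $C$ large, then $ne^{-N/8}\le1/20$ and $\bar h\le10/\mathsf T_L(n)$. With $\delta=1/10$, (13) gives $T\ge\mathsf T_L(n)/100$. ∎

### C.4 A Single Sample: Proposition 2(ii) and Theorem 1

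Choosing one output uniformly at random preserves weak accuracy, so we may assume there is a single output $Y$. Use the pilot family. Let $E_j$ be the set of points whose feature is within $1/4$ of $u_j$ or $-u_j$. These sets are disjoint. Define

$$f=\sum_{j=1}^m(1-2b_j)\mathbf 1_{E_j},\qquad|f|\le1.$$

Every feature in the support of $\nu$, other than $\pm u_j$, has distance at least $1$ from $\pm u_j$. Weak accuracy therefore implies, for each instance,

$$\big|\mathbb Ef(Y)-\mathbb E_{Q^\star}f\big|\le2\delta.\tag{14}$$

We now average both sides over the instance.

*The algorithm.* Lemma 5 gives

$$\Pr(Y\in E_j\mid b_j=1)\ge(1-T\bar h)\Pr(Y\in E_j\mid b_j=0).$$

Since the bits are fair and the sets are disjoint,

$$\mathbb Ef(Y)\le\frac{T\bar h}2\sum_j\Pr(Y\in E_j\mid b_j=0)\le T\bar h.\tag{15}$$

*The target.* Put $q_j=Q^\star(E_j)$. By (2) and Lemma 6,

$$q_j=\frac w{mZ_\star}e^{-\beta u_j^\top(\log S)u_j}\le\frac{\varepsilon^{-\beta}}m.$$

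Let $\Psi(q)=q\big((1-\varepsilon)q+\varepsilon/d\big)^\beta$, an increasing function, and let $\bar q$ solve $\Psi(\bar q)=w/(mZ_\star)$. This equation gives $\bar q\le\varepsilon^{-\beta}/m$. Substituting that bound back gives $\bar q\ge c/d$.

If $b_j=0$, then $u_j$ is an eigenvector of $S$ with eigenvalue $\chi_j=(1-\varepsilon)q_j+\varepsilon/d$. Hence $q_j=\bar q$.

If $b_j=1$, define $\chi_j$ by the same formula and put $S_0=(1-\varepsilon)q_ju_ju_j^\top+\varepsilon I/d$. Then $S\succeq S_0+\varrho z_jz_j^\top$, where $\varrho=(1-\varepsilon)c_0/m$ if $j$ is heavy and $\varrho=0$ otherwise. Operator monotonicity, the resolvent integral for the logarithm, and the Sherman–Morrison formula give

$$u_j^\top(\log S)u_j-\log\chi_j\ \ge\ \int_0^\infty\frac{\varrho s^2(\chi_j+r)^{-2}}{1+\varrho z_j^\top(S_0+rI)^{-1}z_j}\,dr\ \ge\ \frac{\varrho s^2}{\chi_j(1+\varrho d/\varepsilon)}.$$

The right side is nonnegative. Since $\chi_j\le C/d$, it is at least $cs^2$ when $j$ is heavy. Thus $\Psi(q_j)\le\Psi(\bar q)$ always, and $\Psi(q_j)\le e^{-\beta cs^2}\Psi(\bar q)$ for heavy $j$.

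For $0\le r\le1$ we have $\Psi(rq)\ge r^{1+\beta}\Psi(q)$. It follows that $q_j\le\bar q$ always, and $q_j\le(1-c's^2)\bar q$ for heavy $j$. Now write

$$\mathbb E_{Q^\star}f=\bar q\sum_j(1-2b_j)+\sum_{j:\,b_j=1}(\bar q-q_j).$$

The first term has expected absolute value $O(d^{-1/2})$. By Lemma 6, each index is heavy with probability at least $1/4$. For $s\ge1/\log d$ and large $d$, the average of $\mathbb E_{Q^\star}f$ is therefore at least $c_1s^2$.

Combining this with (14) and (15) gives $T\bar h\ge c_1s^2-2\delta$. Together with (12), this proves Proposition 2(ii). ∎

**Proof of Theorem 1.** In Proposition 1 we have $L=\beta\log d+O(1)$. Hence

$$\bar ne^L=\Theta\big(d^{\bar\gamma+\beta}\big),\qquad\mathsf T_L(\bar n)=\Theta\Big(d^{\,\bar\gamma+(\beta-\bar\gamma)_+^2/(4\beta)}\Big).$$

The remaining factor is polynomial in $\log d$ and $1/\delta$. This proves all the upper bounds.

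For $\gamma\ge1$, the lower bounds are Proposition 2(i). For $\gamma<1$, apply Proposition 2(ii) with $s=\max\{1/\log d,\sqrt{\delta/c}\}$, which tends to zero. This gives cost at least $d^{\kappa-o(1)}$. When $\delta=(\log d)^{-3}$, we have $s=1/\log d$ for large $d$, and the bound is $\Omega(d^\kappa/\log^2d)$. ∎
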